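# Width-Independent Hardness of Projected Temporal Difference Learning with Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for temporal difference (TD) learning with neural networks have an error floor that vanishes polynomially in the width $m$. They keep the weights in a ball that shrinks as $m$ grows, and Sun, Li and Wang asked whether this radius can be relaxed. We show that at radius $m^{1/k}$, for any sufficiently large constant $k$, no efficient algorithm attains such a floor, unless PPAD has randomized polynomial-time algorithms.

Consider a two-layer ReLU network with Gaussian initialization, hidden-layer radius $\omega$, and output-layer radius at most $\omega^{-5}$. For every rational discount factor and every width $m\ge\omega^{10}$, we encode a PPAD-complete problem of size $\omega^{1/50}$ in an on-policy, rapidly mixing evaluation problem. Its feature dimension is polynomial in $m$ and larger than $m$, and it is fixed before the weights are drawn. With high probability, any function within mean squared error $\omega^{-50}$ of the value function of any TD stationary point reveals a solution. This accuracy does not depend on the width. The same task is easy at the usual kernel radius for wide networks, and at every polynomial radius for reversible chains.

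## 1 Introduction

Temporal difference learning [13] evaluates a policy by moving each prediction toward a target built from the next prediction. With linear features and on-policy samples, it converges [15]. With a neural network, most finite-time guarantees concern the projected iteration

$$\boldsymbol\theta^{k+1}=\mathbf{Proj}_{\mathbf V}(\boldsymbol\theta^k-\eta\,\mathbf g^k),\tag{1}$$

where $\mathbf g^k$ is a stochastic semi-gradient and $\mathbf V$ is a product of balls around the random initial weights. Sun, Li and Wang [12] extended these guarantees to the adaptive method

$$\mathbf m^k=\beta\mathbf m^{k-1}+(1-\beta)\mathbf g^k,\quad v^k=v^{k-1}+\|\mathbf g^k\|^2,\quad \boldsymbol\theta^{k+1}=\mathbf{Proj}_{\mathbf V}\big(\boldsymbol\theta^k-\eta\,\mathbf m^k/\sqrt{v^k}\big).\tag{2}$$

At width $m$ and radius $\Theta(m^{-1/2})$, their bound after $K$ steps is $\widetilde O(K^{-1/2}+m^{-1/6})$. It controls the mean squared distance to the value function at a stationary point of the linearized network. They close by asking whether the radius can be relaxed.

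The question matters because at this radius a typical neuron barely moves, so the network learns no features. One would like the same theorem for a larger ball, with the network in place of its linearization. Such a theorem would ask only for stationarity, and it could still assume a width that is any polynomial in the radius and the inverse accuracy. For supervised learning, gradient methods deliver approximate stationarity without any condition on the width.

We prove that no such theorem holds for TD, whatever the algorithm, unless PPAD has randomized polynomial-time algorithms. The obstruction appears for one hidden layer and high-dimensional features, when only the radius of the hidden layer is enlarged.

### 1.1 Related Works

**TD near the initialization.** Cai et al. [3] analyzed two-layer networks, and Xu and Gu [16] treated deep networks with Markovian samples. Later work removed the projection for two-layer networks [4] and sharpened the bounds [14, 7]. These analyses, like [12], compare the network with its linearization.

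**TD with changing features.** Tsitsiklis and Van Roy [15] gave a nonlinear approximator on which on-policy TD diverges. Ollivier [9] showed that TD is gradient descent when the chain is reversible, and Brandfonbrener and Bruna [2] studied the roles of reversibility and homogeneity. Mean-field analyses appear in [1, 17, 11]. Li et al. [8] prove that TD learns useful features on a constructed family of environments. These results describe particular dynamics and do not limit what another algorithm could compute.

**Hardness of stationary points.** The class PPAD was introduced in [10]. The closest antecedent of our theorem is the PPAD-hardness of stationary points in constrained min-max optimization [5], where the objective is an arbitrary smooth function. We reduce from Pure-Circuit [6]. Our affine encoding of its gates follows the idea of the reduction to two-action polymatrix games in that paper.

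### 1.2 Difference from Existing Works, and Technical Challenges

A lower bound relevant to [12] must meet two requirements.

First, it must hold at an accuracy independent of the width. Hardness at accuracy $m^{-C}$ for a large $C$ would be compatible with a floor of $m^{-1/6}$. This is difficult because neurons interact only through the network output, and on-policy TD is a monotone operator on outputs.

Second, the environment must be chosen before the initialization. A reduction therefore cannot address individual neurons.

We use a term that survives at large width. With output scale $m^{-1/2}$, the variance of the network across orthogonal inputs is of order one, and it is a sum of single-neuron terms. Through this term, a nonreversible chain exerts a non-gradient force on each neuron separately. The main work is to show that the interaction through the mean, whose coefficient is $m$ times larger, is negligible at every stationary point.

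### 1.3 Our Contributions

- We prove PPAD-hardness at an accuracy independent of the width (Theorem 1). The setting is a Gaussian-initialized two-layer ReLU network, with hidden radius $\omega$, output radius at most $\omega^{-5}$, and feature dimension larger than the width. The output may be any table of values.
- For every $c>0$, we deduce that an error floor $m^{-c}$ is unattainable in polynomial time at hidden radius $m^{1/k}$ and output radius $m^{-1/2}$, for all large $k$, unless PPAD has randomized polynomial-time algorithms (Corollary 1). This covers (1), (2) and every modification of them.
- For comparison, we verify by standard arguments that the task becomes easy at the kernel radius (Proposition 1) or for reversible chains (Proposition 2).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma$ for the ReLU, and $\odot$ for the entrywise product. For a family $z=(z_j)_{j\le m}$, let

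$$\operatorname{Av}[z]=\frac1m\sum_jz_j,\qquad \|z\|_m=\operatorname{Av}[\|z\|^2]^{1/2}.$$

The *fraction* of a set of neurons is its size divided by $m$. The standard normal distribution function is $\Phi$, and

$$\Gamma(z,z')=\Phi(\min\{z,z'\})\,\big(1-\Phi(\max\{z,z'\})\big)$$

is the covariance of $1\{\xi+z>0\}$ and $1\{\xi+z'>0\}$ for a standard normal $\xi$. Constants in $O(\cdot)$ depend only on the discount factor, and $\widetilde O$ also hides powers of $\log m$.

### 2.1 Markov Decision Process

A fixed policy induces a Markov reward process, so one action suffices for a lower bound. Let $\mathcal S$ be a finite state space, with transition matrix $\mathcal P$, reward $r$, discount $\gamma\in(0,1)$, and features $\phi:\mathcal S\to\mathbb R^d$.

**Assumption 1.** *We have $|r(s)|\le1$ and $\|\phi(s)\|\le1$. The chain is irreducible with stationary law $\mu$. For some $\rho<1$, we have $\sum_s|\mathcal P^k(s',s)-\mu(s)|\le2\rho^k$ for all $s'$ and $k$.*

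We denote the norm of $L^2(\mu)$ by $\|\cdot\|_\mu$.

### 2.2 Neural Temporal Difference Learning

We use the network of [12] with two layers, $f(\boldsymbol\theta;\mathbf x)=\sqrt m\,\mathbf W_2\sigma(\mathbf W_1\mathbf x)$, with independent $\mathcal N(0,1/m)$ initial weights. The searching area is

$$\mathbf V=\{\boldsymbol\theta:\ \|\mathbf W_1-\mathbf W_1^{\rm init}\|\le\omega,\ \ \|\mathbf W_2-\mathbf W_2^{\rm init}\|\le\omega'\}.$$

It is convenient to multiply all weights by $\sqrt m$. Then

$$f_{\boldsymbol\theta}(s)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(\mathbf w_j\cdot\phi(s)),\qquad \mathbf V=\{\|\mathbf w-\mathbf w^0\|_m\le\omega,\ \|a-a^0\|_m\le\omega'\},$$

and $\boldsymbol\theta^0=(a^0,\mathbf w^0)$ has independent standard normal entries. The mean semi-gradient is

$$\mathbf h(\boldsymbol\theta)=\sum_s\mu(s)\,\delta(s)\,\nabla f_{\boldsymbol\theta}(s),\qquad \delta=f_{\boldsymbol\theta}-r-\gamma\mathcal Pf_{\boldsymbol\theta}.$$

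Here $\nabla_{\mathbf w_j}f_{\boldsymbol\theta}(s)=m^{-1/2}a_j\chi_j(s)\phi(s)$, where the *slope* $\chi_j(s)\in[0,1]$ stands for the derivative of $\sigma$. Slopes are *admissible* if

$$\chi_j(s)=1\{\mathbf w_j\cdot\phi(s)>0\}\quad\text{whenever}\quad|\mathbf w_j\cdot\phi(s)|>\|\phi(s)\|/d.$$

This allows every convention at the kink.

**Definition 1.** *A point $\boldsymbol\theta\in\mathbf V$ is **$\epsilon$-stationary** if, for some admissible slopes,*

$$\langle\mathbf h(\boldsymbol\theta),\boldsymbol\theta'-\boldsymbol\theta\rangle\ge-\epsilon\qquad\text{for all }\boldsymbol\theta'\in\mathbf V.\tag{3}$$

*A function $\hat f:\mathcal S\to\mathbb R$ is an **$\epsilon$-solution** if $\|\hat f-f_{\boldsymbol\theta}\|_\mu^2\le\epsilon$ for some $\epsilon$-stationary $\boldsymbol\theta$.*

For $\epsilon=0$, (3) is the stationarity condition of [3, 12], applied to the network itself. It is unaffected by our rescaling. Admissible slopes can be chosen continuously in $\boldsymbol\theta$. Brouwer's theorem for $\boldsymbol\theta\mapsto\mathbf{Proj}_{\mathbf V}(\boldsymbol\theta-\mathbf h(\boldsymbol\theta))$ therefore gives a $0$-stationary point.

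### 2.3 Some Useful Properties of Pure-Circuit

A Pure-Circuit instance has nodes $1,\dots,n$ and gates, each on three distinct nodes. Every node is an output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$, subject to these rules.

- **NOR** has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [6, Theorem 2.1].

Define an affine map $F(\mathbf u)=M\mathbf u+\mathbf p$ on $\mathbb R^n$ as follows. For a NOR gate with inputs $i,i'$ and output $l$, put $F_l=u_i+u_{i'}+1$. For a PURIFY gate with input $i$ and outputs $l,l'$, put $F_l=-u_i-\frac12$ and $F_{l'}=-u_i+\frac12$. The matrix $M$ has zero diagonal and at most two nonzero entries per row, each equal to $\pm1$.

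Call $\mathbf u$ *balanced* if $\|\mathbf u\|_\infty\le1.01$ and, for every $i$,

$$F_i(\mathbf u)>0.1\ \Rightarrow\ u_i\le-0.99,\qquad F_i(\mathbf u)<-0.1\ \Rightarrow\ u_i\ge0.99.$$

**Lemma 1.** *Let $\mathbf u$ be balanced and $\|\hat{\mathbf u}-\mathbf u\|_\infty\le0.05$. Label node $i$ by $1$ if $\hat u_i\ge0.9$, by $0$ if $\hat u_i\le-0.9$, and by $\bot$ otherwise. These labels solve the circuit.*

## 3 Main Results

### 3.1 Roadmap

The input has one *marker* coordinate, $n$ *signal* coordinates and $D$ *context* coordinates. Accordingly, write $\mathbf w_j=(b_j,\mathbf u_j,\boldsymbol\xi_j)$ and $\mathbf x_j=(b_j,\mathbf u_j)$. There are so many context weights that almost all of them must stay near their initial values. They supply each neuron with independent Gaussian noise.

- **Step 1.** The semi-gradient in $\mathbf u_j$ splits into a force $\boldsymbol\nu$ shared by all neurons, a variance force of neuron $j$ alone, and the gradient of a potential created by the rewards (Lemma 4).
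- **Step 2.** At a stationary point, the marker coordinate uses almost the entire radius, and $b_j\approx\omega a_j$. The rewards can thus distinguish neurons by their output weights (Lemma 6).
- **Step 3.** The potential pushes typical neurons with opposite signs of $a_j$ in opposite directions. Averaging their stationarity conditions shows that $\boldsymbol\nu\approx0$.
- **Step 4.** For $a_j$ in a narrow interval, the potential cancels the symmetric part of the variance force and leaves $F$. These neurons have balanced signal weights. Their fraction does not depend on $m$, so they can be read from the value function.

### 3.2 The Hard Instance

Given a circuit and integers $\omega$ and $m$, set

$$\Lambda=n^{12},\quad J=n^3,\quad\varrho=\frac\gamma{8n},\quad\tau=\omega^{-20},\quad D=m^{14},\quad\mathcal E=\frac{\gamma^2\tau^2}{768\,n\Lambda},\quad d=1+n+D.$$

Let $\mathbf e_i$ and $\boldsymbol\zeta_t$ be the signal and context basis vectors.

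**Matrices.** Write $M=M_+-M_-$ in terms of its entrywise positive and negative parts. Define

$$Q=\frac{M_+^\top+M_-}{8n},\qquad S=I-\varrho(M_++M_+^\top),\qquad G=I-\gamma Q=S+\varrho M.$$

The matrix $Q$ is nonnegative with zero diagonal, and its row and column sums are at most $1/4$. Hence $\mathbf u\cdot G\mathbf u\ge\frac34\|\mathbf u\|^2$.

Polarization gives $S=\sum_{\mathbf v}\kappa_{\mathbf v}\mathbf v\mathbf v^\top$ with at most $5n$ terms. Here $|\kappa_{\mathbf v}|\le1$, and each $\mathbf v$ has the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_{i'}$.

**Potential.** Define

$$q(y,z)=\frac1J\sum_{k=1}^{5J}\big[\sigma(z-ky/J)+\sigma(-z-ky/J)\big],$$

$$U(y,\mathbf u)=-\sum_{\mathbf v}\kappa_{\mathbf v}\,q(y,\mathbf v\cdot\mathbf u)+\big|\varrho(4ny+\mathbf p\cdot\mathbf u)\big|+30n\sum_{i=1}^n\big[\sigma(u_i-y)+\sigma(-u_i-y)\big].\tag{4}$$

We call the terms of the last sum *walls*. Using $|z|=\sigma(z)+\sigma(-z)$ and $-b=\sigma(-b)-\sigma(b)$, expand term by term:

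$$-b+U(\Lambda b/\omega,\mathbf u)=\sum_{\ell=1}^Nc_\ell\,\sigma\big(\boldsymbol\psi_\ell\cdot(b,\mathbf u)\big).\tag{5}$$

For $\omega\ge n^{50}$, we have $N=O(n^4)$, $|c_\ell|\le30n$ and $\|\boldsymbol\psi_\ell\|\le2$. Put $\varsigma=360nN\mathcal E$. For large $n$, $\varsigma\le\tau^2$.

**States.** In the table, $1\le i\le n$, $1\le t\le D$ and $1\le\ell\le N$.

| State | Feature | Reward | Mass $\mu$ |
|---|---|---|---|
| hub $\star$ | $0$ | $0$ | $3/4$ |
| probe $(i,t)$ | $\frac\gamma4(\boldsymbol\zeta_t+\tau\mathbf e_i)$ | $0$ | $1/(12nD)$ |
| reference $(0,t)$ | $\boldsymbol\zeta_t$ | $0$ | $1/(12D)$ |
| reward state $\ell$ | $\varsigma m^{-1/2}\boldsymbol\psi_\ell$ | $-c_\ell/(30n)$ | $1/(12N)$ |

**Transitions.** The probe $(i,t)$ moves to $(i',t)$ with probability $Q_{ii'}$. It moves to $(0,t)$ with probability

$$Q_{i0}=\tfrac14\Big(1-\gamma\sum_{i'=1}^nQ_{ii'}\Big),$$

and otherwise to the hub. Reference and reward states move to the hub. For $s\ne\star$, put

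$$\mathcal P(\star,s)=\tfrac43\Big(\mu(s)-\sum_{s'\ne\star}\mu(s')\mathcal P(s',s)\Big),$$

and let the hub keep the remaining probability.

The subtracted sum is at most $\mu(s)/4$, so these probabilities are positive. Their total is at most $1/3$. Thus the chain is irreducible, and $\mu$ is stationary by construction. Every state moves to the hub with probability at least $1/2$, so Assumption 1 holds with $\rho=1/2$.

### 3.3 Hardness at Every Large Width

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$, and take a Pure-Circuit instance with $n\ge n_0(\gamma)$ nodes. Let $\omega$ and $m$ be integers, and suppose*

$$\omega\ge n^{50},\qquad m\ge\omega^{10},\qquad0\le\omega'\le\omega^{-5},\qquad\epsilon=\omega^{-50}.$$

*The process of Section 3.2 has feature dimension $m^{14}+n+1$, is computable in time $m^{O(1)}$, and does not depend on the initial weights. With probability at least $1-m^{-1/2}$ over those weights, both statements below hold.*

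*(a) At every $\epsilon$-stationary point, at least a fraction $n^{-15}/2$ of the vectors $\mathbf u_j$ are balanced.*

*(b) From any $\epsilon$-solution and the signs of the initial weights, a solution of the circuit can be computed in polynomial time.*

The radii, the accuracy and the fraction in (a) all stay fixed as $m\to\infty$. We have not optimized the exponents.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$, a constant $c>0$, and an integer $k\ge\max\{10,50/c\}$. Let $\omega=m^{1/k}$, and let $\omega'$ be $m^{-1/2}$ or $0$. Suppose that a randomized polynomial-time algorithm, given any process satisfying Assumption 1 with $\rho=1/2$, outputs a list containing an $m^{-c}$-solution with probability at least $1/2$ over the initialization and its own coins. Then every problem in PPAD has a randomized polynomial-time algorithm.*

The algorithm may read the whole transition matrix, so the obstacle is computational rather than statistical. Allowing a list covers best-iterate guarantees such as that of [12]. Taking $k$ larger also excludes floors of the form $\mathrm{poly}(\omega)\,m^{-c}$.

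The next two propositions show that the large radius and the nonreversibility are both needed. The first is the usual linearization argument [3, 16], stated for Definition 1 and any feature dimension.

**Proposition 1.** *Let Assumption 1 hold and $\omega,\omega'\le m^{-1/2}$. With probability at least $0.99$ over the initialization, an $\widetilde O(m^{-1/6})$-stationary point can be found with polynomially many arithmetic operations.*

The second rests on the observation of [9].

**Proposition 2.** *Let Assumption 1 hold and let the chain be reversible. At any width, an $\epsilon$-stationary point can be found with a number of arithmetic operations polynomial in $|\mathcal S|$, $d$, $m$, $\omega$, $\omega'$, $\|\boldsymbol\theta^0\|$ and $1/\epsilon$.*

## 4 Conclusions

In the kernel regime, polynomial over-parameterization makes on-policy TD stationary points easy to approximate. For two-layer ReLU networks, it ceases to do so once the hidden radius is a small positive power of the width, assuming that PPAD is hard for randomized algorithms. Adaptive step sizes and momentum cannot change this.

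The result is a worst-case statement about stationary points. It does not restrict methods that fit Monte Carlo returns, or guarantees that assume realizability. Our instances also use $d\gg m$ and $\|\phi\|\le1$, whereas [12] takes $m\ge d$ and $\|\phi\|=1$.

Three questions remain. Does width-independent hardness hold when both layers have a large radius? Does it hold for deeper networks? Does it hold when $d\le m$?

# Supplementary Materials

## A Other Technical Lemmas

Outside Appendix C, the parameters are those of Theorem 1 and $n$ is sufficiently large. We put $y_j=\Lambda b_j/\omega$ and write $\mathbb E_t$ for the average over $1\le t\le D$.

A *switch of neuron $j$ with level $z$* is any of the following functions of $t$:

- $1\{\xi_{jt}+z>0\}$;
- $1\{\xi^0_{jt}+z>0\}$;
- the slope $\chi_j(i,t)$, when $z=\tau u_{ji}$.

**Lemma 2.** *With probability at least $1-m^{-1/2}$, the following hold for all $\boldsymbol\theta\in\mathbf V$ and all admissible slopes.*

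*(a) We have $\|a\|_m=1+O(1/\omega)$. The fraction of the $a_j$ in any interval equals its Gaussian measure up to $O(1/\omega)$. A set $\mathcal A$ of fraction $\pi$ satisfies $\|a1_{\mathcal A}\|_m\le2\pi^{1/4}+\omega^{-5}$.*

*(b) We have $\|\mathbf x^0\|_m\le2\sqrt n$, $\|\mathbf x\|_m\le2\omega$ and $\sum_{j,t}\xi_{jt}^2=O(mD)$.*

*(c) Switches $\chi,\chi'$ of neurons $j,k$ with levels $z,z'$ satisfy*

$$\mathbb E_t\chi=\Phi(z)+O(m^{-2}),\qquad\mathbb E_t[\chi\chi']=\Phi(z)\Phi(z')+1_{j=k}\Gamma(z,z')+O(m^{-2}).$$

We work on this event from now on. Derivatives of $U$ are computed from (4) with slopes in $[0,1]$ that are exact whenever the argument of $\sigma$ exceeds $2/d$ in absolute value. Admissible slopes on the reward states have this property. We write $\nabla U$ for the resulting gradient in $\mathbf u$.

**Lemma 3.** *(a) We always have $\|\nabla U\|_\infty\le56n$ and $|\partial_yU|=O(n^2)$.*

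*(b) If $\|\mathbf u\|\le1$ and $|y|\ge n^4$, then $\nabla U=\operatorname{sign}(y)\,\varrho\mathbf p$.*

*(c) If $|\alpha-1|\le2n^{-3}$, $|y-1|\le2n^{-3}$ and $\|\alpha G\mathbf u+\nabla U\|_\infty\le n^{-3/2}$, then $\mathbf u$ is balanced.*

Define $\bar{\mathbf u},\boldsymbol\nu\in\mathbb R^n$ and $C:\mathbb R^n\to\mathbb R^n$ by

$$\bar u_i=\frac1m\sum_ka_k\,\frac2\tau\int_0^{\tau u_{ki}}\Phi(z)\,dz,\qquad\boldsymbol\nu=\Lambda m\,G\bar{\mathbf u},$$

$$C_i(\mathbf u)=\frac4\tau\sum_{i'}G_{ii'}\int_0^{\tau u_{i'}}\Gamma(z,\tau u_i)\,dz.$$

**Lemma 4.** *The $\mathbf x_j$-component of $\mathbf h(\boldsymbol\theta)$ is $\frac{\mathcal E}m\mathbf H_j$, where $\mathbf H_j=(H_j^b,\,a_j\mathbf T_j)$ and*

$$H_j^b=-a_j\big(1+O(n^{14}/\omega)\big),\tag{6}$$

$$\mathbf T_j=2\Phi(\tau\mathbf u_j)\odot\boldsymbol\nu+\Lambda a_jC(\mathbf u_j)+\nabla U(y_j,\mathbf u_j)+O(\omega^{-8}).\tag{7}$$

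*The component $\mathbf h_\xi$ in all context weights has norm $O(\sqrt{m/D})$.*

**Lemma 5.** *We have $\|C(\mathbf u)-G\mathbf u\|=O(\|\mathbf u\|\min\{1,\tau\|\mathbf u\|\})$. If $|u_i|=\|\mathbf u\|_\infty$, then $u_iC_i(\mathbf u)\ge0$.*

Let $\mathcal M=\{j:\|\mathbf u_j\|\le\omega^{10}\}$ and $X=\|\Lambda a\mathbf u1_{\mathcal M}\|_m$.

**Lemma 6.** *At every $\epsilon$-stationary point,*

$$\|\mathbf u\|_m^2\le\omega,\qquad\|a\mathbf T\|_m^2=O(1/\omega),\qquad\|y-\Lambda a\|_m=O(n^{-24}),\qquad X=O(n^{3/2}),$$

*and $\bar{\mathbf u}=\operatorname{Av}[a\mathbf u1_{\mathcal M}]+O(\omega^{-3})$.*

## B Proof of Theorem 1

All data of the process are rational and computable in time $m^{O(1)}$. Let $\boldsymbol\theta$ be $\epsilon$-stationary.

**The shared force is small.** Define

$$\mathcal B=\{j:\ |a_j|\ge n^{-7},\ \|\mathbf u_j\|\le1,\ |y_j-\Lambda a_j|\le1\}.$$

We first bound the fraction of $\mathcal B^c$. By Lemma 2(a), the first condition fails on a fraction $O(n^{-7})$. A neuron of $\mathcal M$ that satisfies the first condition but not the second has $\Lambda|a_j|\|\mathbf u_j\|>n^5$. Such neurons have fraction at most $X^2n^{-10}=O(n^{-7})$. By Lemma 6 and Markov's inequality, the neurons outside $\mathcal M$ or violating the third condition have fraction $O(n^{-48})$. Thus $\mathcal B^c$ has fraction $O(n^{-7})$.

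Multiply (7) by $1_{\mathcal B}$ and average. The left side has norm at most $n^7\|a\mathbf T\|_m=O(n^{-18})$.

On $\mathcal B$, we have $|y_j|\ge n^5-1$, and $y_j$ has the sign of $a_j$. Lemmas 3(b) and 2(a) give

$$\operatorname{Av}[\nabla U\,1_{\mathcal B}]=\varrho\mathbf p\operatorname{Av}[\operatorname{sign}(a)1_{\mathcal B}]=O(n^{-7}).$$

Next, $\mathcal B\subseteq\mathcal M$, and Cauchy–Schwarz gives

$$\operatorname{Av}[\Lambda a\mathbf u1_{\mathcal M\setminus\mathcal B}]=O(Xn^{-7/2})=O(n^{-2}).$$

By Lemmas 5 and 6,

$$\operatorname{Av}[\Lambda aC(\mathbf u)1_{\mathcal B}]=G\operatorname{Av}[\Lambda a\mathbf u1_{\mathcal B}]+O(\Lambda\tau)=\Lambda G\bar{\mathbf u}+O(n^{-2})=\boldsymbol\nu/m+O(n^{-2}).$$

Consequently,

$$\big(\operatorname{Av}[2\Phi(\tau\mathbf u)1_{\mathcal B}]+m^{-1}\mathbf 1\big)\odot\boldsymbol\nu=O(n^{-2}).$$

Each entry of the first factor is at least $1/2$. Hence

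$$\|\boldsymbol\nu\|=O(n^{-2}).\tag{8}$$

**Part (a).** Let $\mathcal W$ consist of the neurons satisfying

$$|\Lambda a_j-1|\le n^{-3},\qquad|y_j-\Lambda a_j|\le n^{-3},\qquad\|a_j\mathbf T_j\|\le n^{-14},\qquad\|\mathbf u_j\|\le\omega.$$

The first condition places $a_j$ in an interval of length $2n^{-15}$ near zero, so it holds on a fraction at least $0.7n^{-15}$. By Lemma 6, the other three fail on fractions $O(n^{-42})$, $O(n^{-22})$ and at most $1/\omega$. Thus $\mathcal W$ has fraction at least $n^{-15}/2$.

For $j\in\mathcal W$, we have $\mathbf T_j=O(n^{-2})$ and $C(\mathbf u_j)=G\mathbf u_j+O(\omega^{-18})$. Equations (7) and (8) give

$$\Lambda a_j\,G\mathbf u_j+\nabla U(y_j,\mathbf u_j)=O(n^{-2}).$$

By Lemma 3(c), $\mathbf u_j$ is balanced.

**Part (b).** Suppose $\|\hat f-f_{\boldsymbol\theta}\|_\mu^2\le\epsilon$. By homogeneity of $\sigma$,

$$\Psi_i(t):=\frac4\gamma f_{\boldsymbol\theta}(i,t)-f_{\boldsymbol\theta}(0,t)=\frac1{\sqrt m}\sum_ka_k\int_0^{\tau u_{ki}}1\{\xi_{kt}+z>0\}\,dz.\tag{9}$$

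Define $\hat\Psi_i$ from $\hat f$ in the same way. The masses in Section 3.2 give

$$\sum_i\mathbb E_t(\hat\Psi_i-\Psi_i)^2=O(n\epsilon).$$

Put $R_j(t)=2\cdot1\{\xi_{jt}^0>0\}-1$. The decoder computes

$$\hat u_{ji}=\frac{2\Lambda\sqrt m}\tau\,\mathbb E_t[\hat\Psi_iR_j].$$

Let $u^\sharp_{ji}$ be the same expression with $\Psi_i$ in place of $\hat\Psi_i$. By Lemma 2(c),

$$\mathbb E_t\big[1\{\xi_{kt}+z>0\}R_j(t)\big]=2\cdot1_{j=k}\Gamma(z,0)+O(m^{-2}).$$

Also, $\sum_k|a_k|\|\mathbf u_k\|=O(m\omega)$ and $\Gamma(z,0)=\frac14+O(|z|)$. For $j\in\mathcal W$, therefore,

$$u^\sharp_{ji}=\frac{4\Lambda a_j}\tau\int_0^{\tau u_{ji}}\Gamma(z,0)\,dz+O(\Lambda\omega/m)=u_{ji}+O(n^{-3}).$$

The Gram matrix of the $R_j$ differs from the identity by $O(m^{-2})$ in each entry, so its operator norm is at most $2$. It follows that

$$\|\hat{\mathbf u}-\mathbf u^\sharp\|_m^2\le\frac{8\Lambda^2}{\tau^2}\sum_i\mathbb E_t(\hat\Psi_i-\Psi_i)^2=O(n^{25}\omega^{-10}).$$

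The fraction of neurons with $\|\hat{\mathbf u}_j-\mathbf u_j^\sharp\|>0.01$ is thus smaller than the fraction of $\mathcal W$. Some $j\in\mathcal W$ has $\|\hat{\mathbf u}_j-\mathbf u_j\|_\infty\le0.05$. The decoder rounds all $m$ vectors as in Lemma 1, checks the gates, and returns a labeling that passes. ∎

## C Proofs of the Corollary and the Propositions

### C.1 Proof of Corollary 1

Circuits with fewer than $n_0$ nodes are solved by enumeration. Otherwise, take $\omega=n^{50}$ and $m=\omega^k$. Then $m$ is polynomial in $n$, $\omega'\le\omega^{-5}$, and $m^{-c}\le\omega^{-50}$.

Build the process, sample the initial weights to the precision that the algorithm reads, and run the algorithm. Apply the decoder to every member of its list. By Theorem 1, this solves the circuit with probability at least $1/3$. Solutions can be checked, so repetition amplifies the success probability. ∎

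### C.2 Proof of Proposition 1

Here $\|\mathbf w-\mathbf w^0\|\le1$ and $\|a-a^0\|\le1$ on $\mathbf V$. Let $Z(s)$ count the neurons with $|\mathbf w_j^0\cdot\phi(s)|<m^{-1/3}\|\phi(s)\|$. By Markov's inequality and a Gaussian tail bound, with probability at least $0.99$,

$$\mathbb E_\mu Z=O(m^{2/3}),\qquad\max_j|a_j^0|=\widetilde O(1),\qquad\|f_{\boldsymbol\theta^0}\|_\mu^2+\mathbb E_\mu\|\nabla f_{\boldsymbol\theta^0}\|^2=O(1).$$

Use exact slopes. At most $m^{2/3}$ neurons move by $m^{-1/3}$ or more, so at most $Z(s)+m^{2/3}$ slopes at $s$ change. Uniformly on $\mathbf V$,

$$\|\nabla f_{\boldsymbol\theta}(s)-\nabla f_{\boldsymbol\theta^0}(s)\|^2=\widetilde O\big((Z(s)+m^{2/3})/m\big).$$

Integrating along a segment gives the same bound for the squared linearization error at $s$. Hence $\|\mathbf h-\mathbf h_{\rm lin}\|=\widetilde O(m^{-1/6})$ on $\mathbf V$, where $\mathbf h_{\rm lin}$ is the mean semi-gradient of the linearized network.

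The map $\mathbf h_{\rm lin}$ is affine and $O(1)$-Lipschitz. It is monotone because $\mathcal P$ is nonexpansive on $L^2(\mu)$. Add $m^{-1/6}(\boldsymbol\theta-\boldsymbol\theta^0)$ to it. With a step size equal to a small multiple of $m^{-1/6}$, the projected iteration for the sum contracts by a factor $1-\Omega(m^{-1/3})$. Since $\mathbf V$ has diameter $O(1)$, the iterate satisfies (3) with $\epsilon=\widetilde O(m^{-1/6})$ after $\widetilde O(m^{1/3})$ steps. ∎

### C.3 Proof of Proposition 2

Fix $0<\iota\le1/d$. At each state with $\phi(s)\ne0$, use the admissible slope

$$z\mapsto\min\{1,\ \sigma(z)/(\iota\|\phi(s)\|)\}.$$

Let $\tilde f$ be the network whose activation is the primitive of this slope that vanishes at zero. This activation differs from $\sigma$ by at most $\iota$.

By reversibility, $\mathcal P$ is self-adjoint on $L^2(\mu)$. The mean semi-gradient of $\tilde f$ is therefore the gradient of

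$$\Xi=\tfrac12\langle\tilde f,(I-\gamma\mathcal P)\tilde f\rangle_\mu-\langle r,\tilde f\rangle_\mu.$$

There is a bound $B\ge1$, polynomial in the listed parameters and independent of $\iota$, with the following properties on $\mathbf V$. The diameter, $|\Xi|$ and $\|\nabla\Xi\|$ are at most $B$. The gradient is $L$-Lipschitz with $L=B/\iota$, and $\|\nabla\Xi-\mathbf h\|\le B\iota$. Take $\iota=\min\{1/d,\ \epsilon/(2B^2)\}$.

Projected gradient descent with step $1/L$ decreases $\Xi$ by at least $\frac L2\|\boldsymbol\theta^+-\boldsymbol\theta\|^2$ at each step. Among $K$ steps, one therefore has $\|\boldsymbol\theta^+-\boldsymbol\theta\|^2\le4B/(LK)$. The projection inequality gives

$$\langle\nabla\Xi(\boldsymbol\theta),\boldsymbol\theta'-\boldsymbol\theta\rangle\ge-(L+1)B\,\|\boldsymbol\theta^+-\boldsymbol\theta\|\qquad(\boldsymbol\theta'\in\mathbf V).$$

For a polynomial $K$, the right side is at least $-\epsilon/2$. Replacing $\nabla\Xi$ by $\mathbf h$ costs at most $\epsilon/2$. ∎

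## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

Label $1$ implies $u_i\ge0.85$, and label $0$ implies $u_i\le-0.85$. Conversely, $F_i<-0.1$ forces label $1$, and $F_i>0.1$ forces label $0$.

At a NOR gate, two inputs labeled $0$ give $F_l\le-0.7$. One input labeled $1$ gives $F_l\ge0.84$.

At a PURIFY gate, input label $1$ gives $F_l,F_{l'}\le-0.35$, and input label $0$ gives $F_l,F_{l'}\ge0.35$. In every case, either $u_i\ge0$ and $F_l\le-\frac12$, or $u_i<0$ and $F_{l'}>\frac12$. ∎

### D.2 Proof of Lemma 2

By Chebyshev's inequality, with probability $1-O(\omega^2/m)$,

$$\big|\|a^0\|_m-1\big|\le1/\omega,\qquad\operatorname{Av}[(a^0)^4]\le4,\qquad\|\mathbf x^0\|_m\le2\sqrt n,\qquad\sum_{j,t}(\xi^0_{jt})^2\le2mD.$$

Apply Hoeffding's inequality at the points $z$ with $\Phi(z)\in\omega^{-1}\mathbb Z$, and use monotonicity between them. The empirical distribution function of $a^0$ is then within $2/\omega$ of $\Phi$, except with probability $O(\omega e^{-2m/\omega^2})$.

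Let $\Delta=m^{-2}$. Apply the same argument to each pair $j,k$, on the grid $\Phi(z),\Phi(z')\in\Delta\mathbb Z$. It gives (c), with error $3\Delta$, for the switches built from $\boldsymbol\xi^0$. The failure probability is $O(m^6e^{-2D\Delta^2})$. Since $m\ge\omega^{10}$, all these failure probabilities sum to at most $m^{-1/2}$.

Now let $\boldsymbol\theta\in\mathbf V$. We have $\|a-a^0\|_m\le\omega^{-5}$, so $|a_j-a_j^0|>1/\omega$ on a fraction at most $\omega^{-8}$. Together with the triangle and Cauchy–Schwarz inequalities, this proves (a) and (b).

For (c), at most $m\omega^2/\Delta^2\le\Delta D$ context weights have moved by more than $\Delta$. A slope at a probe is exact when $|\xi_{jt}+\tau u_{ji}|>2/d$, and $2/d\le\Delta$. Thus a switch can differ from $1\{\xi^0_{jt}+z>0\}$ only if $\xi_{jt}$ has moved by more than $\Delta$, or $|\xi_{jt}^0+z|\le2\Delta$. These values of $t$ make up a proportion $O(\Delta)$. ∎

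### D.3 Proof of Lemma 3

(a) Since $|\partial_zq|\le5$, the first two terms of (4) contribute at most $25n+1\le26n$ to each coordinate of $\nabla U$. The walls contribute at most $30n$. Summing the absolute coefficients of $y$ gives $|\partial_yU|=O(n^2)$.

(b) We have $|\mathbf v\cdot\mathbf u|\le\sqrt2$ and $|ky/J|\ge n$. In each bracket of $q$, and in each wall, the two slopes are therefore equal, and their contributions to $\nabla U$ cancel. The argument of the absolute value has the sign of $y$ and exceeds $2/d$ in size.

(c) Suppose $|u_i|=\|\mathbf u\|_\infty>1.01$. By diagonal dominance, $(G\mathbf u)_i$ has the sign of $u_i$. The $i$th wall contributes $30n$ with the same sign, while the other terms have total size at most $26n$. This contradicts the hypothesis. Hence $\|\mathbf u\|_\infty\le1.01$.

For $|z|\le2.02$, counting the active terms gives

$$\partial_zq(y,z)=z/y+O(1/J)=z+O(n^{-3}).$$

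At most one term has an inexact slope, and the error includes it. Also, $4ny+\mathbf p\cdot\mathbf u\ge2n$, so the absolute value contributes $\varrho\mathbf p$. Since $G-S=\varrho M$,

$$(\alpha G\mathbf u+\nabla U)_i=\varrho F_i(\mathbf u)+W_i+O(n^{-2}),$$

where $W_i$ is the contribution of the $i$th wall.

If $u_i>-0.99$, then $W_i\ge0$, so $F_i(\mathbf u)\le O(n^{-1/2})\le0.1$. If $u_i<0.99$, then $W_i\le0$, so $F_i(\mathbf u)\ge-0.1$. ∎

### D.4 Proof of Lemma 4

**Probes.** The choice of $Q_{i0}$ cancels $f_{\boldsymbol\theta}(0,t)$ from the TD error. With $\Psi$ as in (9),

$$\delta(i,t)=\tfrac\gamma4\,(G\Psi(t))_i.$$

The probes contribute nothing to the $b_j$-component. Their contribution to the $u_{ji}$-component is

$$\frac{\gamma^2\tau a_j}{192n\sqrt m}\,\mathbb E_t\big[(G\Psi)_i\,\chi_j(i,t)\big]=\frac{\mathcal Ea_j}m\cdot\frac{4\Lambda}\tau\sum_{i'}G_{ii'}\sum_ka_k\int_0^{\tau u_{ki'}}\mathbb E_t\big[1\{\xi_{kt}+z>0\}\chi_j(i,t)\big]\,dz.$$

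By Lemma 2(c), the integrand equals

$$\Phi(z)\Phi(\tau u_{ji})+1_{j=k}\Gamma(z,\tau u_{ji})+O(m^{-2}).$$

The first two terms give the first two terms of (7). The last contributes to $\mathbf T_j$ a vector of norm

$$O\Big(\Lambda m^{-2}\sum_k|a_k|\|\mathbf u_k\|\Big)=O(\Lambda\omega/m)=O(\omega^{-8}).$$

**Reward states.** Their contribution to the $\mathbf x_j$-component is

$$\frac{\mathcal Ea_j}m\sum_\ell\big(c_\ell+30n\,f_{\boldsymbol\theta}(\ell)\big)\chi_j(\ell)\,\boldsymbol\psi_\ell.$$

We have $|f_{\boldsymbol\theta}(\ell)|\le2\varsigma\|a\|_m\|\mathbf x\|_m=O(\tau^2\omega)$, so the terms of the sum containing $f_{\boldsymbol\theta}$ total $O(\omega^{-8})$. By (5), the other terms sum to

$$\Big(-1+\frac\Lambda\omega\,\partial_yU,\ \nabla U\Big).$$

The hub and the reference states do not act on $\mathbf x_j$. With Lemma 3(a), this proves (6) and (7).

**Context weights.** The column $\boldsymbol\xi_{\cdot t}$ enters only the states with context $t$, which have total mass $1/(6D)$. On these states, Cauchy–Schwarz gives $\delta^2=O(\|\boldsymbol\xi_{\cdot t}\|^2+m)$. The gradient of $f_{\boldsymbol\theta}$ in this column has norm at most $\|a\|_m$. Hence

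$$\|\mathbf h_\xi\|^2=O\Big(D^{-2}\sum_t(\|\boldsymbol\xi_{\cdot t}\|^2+m)\Big)=O(m/D).\qquad∎$$

### D.5 Proof of Lemma 5

We have $|4\Gamma(z,z')-1|=O(\min\{1,|z|+|z'|\})$. The absolute row and column sums of $G$ are at most $5/4$. These two facts give the first claim.

For the second, let $u_i=\|\mathbf u\|_\infty$. For $|z|\le\tau u_i$, we have $\Gamma(z,\tau u_i)=\Phi(z)(1-\Phi(\tau u_i))$, which is positive and increasing in $z$. Among the integrals defining $C_i$, the one with $i'=i$ is therefore nonnegative and largest in absolute value. Diagonal dominance gives $C_i(\mathbf u)\ge0$.

Finally, $\Gamma(-z,-z')=\Gamma(z,z')$, so $C$ is odd. This covers $u_i=-\|\mathbf u\|_\infty$. ∎

### D.6 Proof of Lemma 6

**A multiplier.** By (6), $\|\mathbf H\|_m\ge1/2$. Put $\lambda=\|\mathbf H\|_m/\omega$, so that $\lambda\ge1/(2\omega)$. In (3), choose the feasible point

$$a'=a,\qquad\boldsymbol\xi'=\boldsymbol\xi^0,\qquad\mathbf x'=\mathbf x^0-\mathbf H/\lambda.$$

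The context weights contribute at most $\|\mathbf h_\xi\|\,\omega\sqrt m=O(\omega m^{-6})\le\epsilon$. Thus

$$\operatorname{Av}[\mathbf H\cdot(\mathbf x-\mathbf x^0)]+\lambda\omega^2\le2\epsilon/\mathcal E.$$

Since $\mathcal E\ge\omega^{-41}$,

$$\|\mathbf x-\mathbf x^0+\mathbf H/\lambda\|_m^2\le2\omega^2+\frac2\lambda\operatorname{Av}[\mathbf H\cdot(\mathbf x-\mathbf x^0)]\le\frac{4\epsilon}{\lambda\mathcal E}\le1.$$

So there is a family $\mathbf x^\circ=(b^\circ,\mathbf u^\circ)$ with

$$\mathbf H=-\lambda(\mathbf x-\mathbf x^\circ),\qquad\|\mathbf x^\circ\|_m\le3\sqrt n.\tag{10}$$

**A test direction.** For $j\in\mathcal M$, let $\tilde{\mathbf u}_j=\mathbf u_j$. For $j\notin\mathcal M$, obtain $\tilde{\mathbf u}_j$ by keeping one coordinate of $\mathbf u_j$ of largest absolute value and setting the others to zero. In both cases,

$$\mathbf u_j\cdot\tilde{\mathbf u}_j=\|\tilde{\mathbf u}_j\|^2\ge\|\mathbf u_j\|^2/n.$$

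By (10),

$$\operatorname{Av}[a\mathbf T\cdot\tilde{\mathbf u}]\le-\tfrac\lambda2\|\tilde{\mathbf u}\|_m^2+5\lambda n.\tag{11}$$

**Two preliminary bounds.** The set $\mathcal M^c$ has fraction at most $4\omega^{-18}$. Lemma 2(a) and Cauchy–Schwarz give

$$\operatorname{Av}[|a|\|\mathbf u\|1_{\mathcal M^c}]=O(\omega^{-3}).\tag{12}$$

On $\mathcal M$, we have $\tau\|\mathbf u_j\|\le\omega^{-10}$. Since $|2\Phi(z)-1|\le\min\{1,|z|\}$, it follows from (12) that the three vectors

$$\bar{\mathbf u},\qquad\operatorname{Av}[a\mathbf u1_{\mathcal M}],\qquad\operatorname{Av}[2a\,\Phi(\tau\mathbf u)\odot\tilde{\mathbf u}]\tag{13}$$

differ by $O(\omega^{-3})$. This proves the last assertion of the lemma.

At least a quarter of the neurons lie in $\mathcal M$ and satisfy $1\le|a_j|\le2$. For each of them, (7) gives

$$\|\boldsymbol\nu\|=O\big(\|\mathbf H_j\|+\Lambda\|\mathbf u_j\|+n^{3/2}\big).$$

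Averaging over these neurons yields

$$\|\boldsymbol\nu\|=O(\lambda\omega+\Lambda\omega)=O(\lambda\Lambda\omega^2).\tag{14}$$

**A lower bound for the left side of (11).** Insert (7) and consider its terms in turn.

- Since $\boldsymbol\nu\cdot\bar{\mathbf u}=\Lambda m\,\bar{\mathbf u}\cdot G\bar{\mathbf u}\ge0$, (13) and (14) show that the shared force contributes at least $-O(\lambda\Lambda/\omega)\ge-\lambda$.
- By Lemma 5, $\tilde{\mathbf u}_j\cdot C(\mathbf u_j)$ is at least $\frac12\|\mathbf u_j\|^2$ on $\mathcal M$ and is nonnegative elsewhere. The variance force therefore contributes at least $X^2/(2\Lambda)$.
- By Lemma 3(a) and (12), the remaining terms contribute at least $-57n^{3/2}X/\Lambda-\lambda$.

Combine these bounds with (11), and use $57n^{3/2}X\le X^2/4+O(n^3)$. The result is

$$\frac\lambda2\|\tilde{\mathbf u}\|_m^2+\frac{X^2}{4\Lambda}\le O(n^3/\Lambda)+7\lambda n.\tag{15}$$

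**Conclusion.** Since $\lambda\ge1/(2\omega)$, (15) gives

$$\|\mathbf u\|_m^2\le n\|\tilde{\mathbf u}\|_m^2=O(n^4\omega/\Lambda+n^2)\le\omega.$$

By (10), $\|a\mathbf T\|_m\le2\lambda\sqrt\omega=2\|\mathbf H\|_m/\sqrt\omega$. Together with (6), this gives

$$\lambda\omega=\|\mathbf H\|_m=1+O(n^{14}/\omega).$$

Hence $\|a\mathbf T\|_m^2=O(1/\omega)$, and (15) yields $X^2=O(n^3)$.

Finally, (10) and (6) give

$$y_j=\frac\Lambda\omega\Big(b_j^\circ-\frac{H_j^b}\lambda\Big)=\Lambda a_j\big(1+O(n^{14}/\omega)\big)+\frac\Lambda\omega\,b_j^\circ.$$

Therefore $\|y-\Lambda a\|_m=O(n^{26}/\omega)=O(n^{-24})$. ∎
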